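# Recall from Weak Cues in the Sparse Coding Limit of Associative Memory with Self-Control and Rank-Ordered Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pattern completion is studied in sparsely coded attractor networks whose threshold follows the square root of the neural activity (self-control). For pattern activity $a$ the loading is written $\alpha=\gamma/(a|\ln a|)$, so that $\gamma$ is asymptotically the stored information in nats per synapse. For any $\gamma<2/5$ and any prescribed positive cue overlap, however small, we construct a local one-shot learning rule based on random ranks. With it, ternary neurons complete the cue with arbitrarily small relative error and retain the pattern for all later times. Five-state neurons do so for any $\gamma<1/2$, the Gardner limit. The results are proved for sufficiently small $a$ and diverging connectivity, at any random asymmetric dilution, including none. Cues have activity $O(a)$ and are independent of the ranks, the connections and the other patterns. Both constants are optimal over all couplings when recall follows prescribed sparse paths, drawn independently for each pattern. In that setting, ternary neurons with time-independent thresholds require $\gamma\to0$ as the cue shrinks.

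## 1. Introduction

An associative memory should hold many patterns and should recover each of them from a small part of it. These demands usually conflict. For sparse patterns of activity $a$, Hebbian learning reaches the loading $1/(2a|\ln a|)$ (Tsodyks and Feigel'man, 1988), which is also the value found for optimal couplings (Gardner, 1988). Near this loading, however, the cue must contain almost the whole pattern. Once the information in the cue is subtracted, the best yield of the additive Hebb rule is $1/8$ nat, or 0.18 bit, per synapse (Schwenker et al., 1996 and references therein). Iterative learning with a stability margin also trades capacity against the size of the basins of attraction (Forrest, 1988; Alemi et al., 2015).

Control of the neural activity is known to enlarge the basins (Amari, 1989). An autonomous version is self-control, in which the threshold is proportional to the current cross-talk noise. It was introduced for binary neurons by Dominguez and Bollé (1998) and for ternary neurons by Bollé, Dominguez and Amari (2000). With Hebbian couplings the conflict is reduced but remains. One may therefore ask how much of it is unavoidable.

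Here we show that in the limit of sparse coding a suitable learning rule lets self-control remove nearly all of it. For cues of any prescribed positive overlap, ternary neurons operate up to four fifths of the Gardner loading (Theorem 1), and five-state neurons up to the full Gardner loading (Theorem 2). The net yields approach 0.58 and 0.72 bit per synapse. The rule and the required sparseness depend on the prescribed overlap. For recall along prescribed sparse paths we prove that no couplings do better, and that ternary neurons need a time-dependent threshold (Theorem 3).

The rule ranks the active neurons of each pattern at random, and recall proceeds from low to high rank. The idea of starting a decoding cascade by means of unequal signal strengths comes from sparse superposition codes (Joseph and Barron, 2014). A decoder can store its earlier decisions, whereas our neurons have no memory and must be kept active by the couplings. This is the origin of the factor $4/5$. Couplings that depend on random firing phases have been used to store oscillating patterns (Scarpetta et al., 2011), and spatial coupling has been applied to memories of structured patterns (Karbasi et al., 2013).

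Section 2 specifies the network and the learning rule. Section 3 relates recall to mutual information and derives the Hebbian benchmark. Section 4 solves the self-controlled dynamics for all times, and Section 5 gives the bounds for arbitrary couplings. Section 6 discusses the scope of the results.

## 2. The model

The network has $N$ neurons. The connections $C_{ij}\in\{0,1\}$, $i\ne j$, are independent with mean $C/N$, and $C_{ii}=0$. We write $\partial i=\{j:C_{ij}=1\}$. Any $C\le N$ is allowed, so both the extremely diluted and the fully connected network are included.

There are $p=\lfloor\alpha C\rfloor$ patterns with independent entries $\xi_i^\mu$, equal to $+1$ or $-1$ with probability $a/2$ each and to $0$ otherwise. We put
$$L=\ln(1/a),\qquad \alpha=\frac{\gamma}{aL},\qquad k=Na,\qquad D=Ca .$$
*With high probability* means with probability tending to one as $C\to\infty$, with $N\ge C$ arbitrary and all other parameters, including $a$, fixed. Unless stated otherwise, $o(\cdot)$ refers to this limit.

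The parallel dynamics is
$$\sigma_{i,t+1}=F_{\theta_t}(h_i(\sigma_t)),\qquad h_i(\sigma)=\sum_{j\in\partial i}J_{ij}\sigma_j . \tag{1}$$
For ternary neurons $F_\theta(h)=\operatorname{sign}h$ if $|h|>\theta$, and $F_\theta(h)=0$ otherwise. For five-state neurons $F_\theta$ is replaced by $bF_\theta+(1-b)F_{2\theta}$ with $0<b<1$, so that the states are $0,\pm b,\pm1$.

By symmetry we consider recall of the first pattern. The overlap, the neural activity and the relative activity are
$$m(\sigma)=\frac1k\sum_i\xi_i^1\sigma_i,\qquad q(\sigma)=\frac1N\sum_i\sigma_i^2,\qquad s(\sigma)=\frac{q(\sigma)}{a}.$$
A subscript $t$ denotes their values at $\sigma_t$. The self-control threshold is
$$\theta_t=\sqrt{2\beta L\,\alpha q_t}=\kappa\sqrt{s_t},\qquad \kappa=\sqrt{2\beta\gamma}. \tag{2}$$
Bollé et al. (2000) take $\beta=1$. We take $\beta>1$, which may be arbitrarily close to one.

During learning each pair $(i,\mu)$ receives an independent *rank* $u_i^\mu$, drawn from a finite set with probabilities $\pi_u$. Given a kernel $K\ge0$, the couplings are
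$$J_{ij}=\frac{C_{ij}}{D}\sum_{\mu=1}^pK(u_i^\mu,u_j^\mu)\,\xi_i^\mu\xi_j^\mu,\qquad \|K\|^2\equiv\sum_{u,v}\pi_u\pi_vK(u,v)^2\le1 . \tag{3}$$
Each pattern is presented once, and its ranks are then discarded. Hebb's rule is the case $K=1$.

Let $0<\rho<1$. A *$\rho$-cue* is a random ternary state $\sigma_0$ such that $(\sigma_0,\xi^1)$ is independent of the ranks, the connections and the other patterns, and such that with high probability
$$m_0\ge\rho,\qquad s_0\le1/\rho .$$
Most of the pattern may thus be missing, and most of the active neurons may be wrong. A cue without wrong active neurons is called a *fragment*. It has $m_0=s_0$.

The network *recalls from $\rho$-cues* if there is a time $T$ with the following property. For every $\delta>0$, all sufficiently small $a$ and every $\rho$-cue, with high probability
$$\#\{i:\operatorname{sign}\sigma_{i,t}\ne\xi_i^1\}\le\delta k\qquad\text{for all }t\ge T. \tag{4}$$

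We shall use one result on random matrices (Yin et al., 1988). An $n_1\times n_2$ matrix with independent entries of a fixed bounded centred law of variance $v$ has operator norm
$$(1+o(1))\sqrt v\,(\sqrt{n_1}+\sqrt{n_2}) \tag{5}$$
in probability, when $n_1$ and $n_2$ diverge proportionally.

## 3. Mutual information

Let $I_t$ be the mutual information between $\xi_i^1$ and $\sigma_{i,t}$ at a uniformly chosen site. The entropy of $\xi_i^1$ is at least $aL$ with high probability. Under (4), Fano's inequality bounds its conditional entropy by $\delta a\ln(2e/\delta a)$. Hence the information per synapse satisfies $\alpha I_t\ge\gamma(1-2\delta)$ for small $a$, synapses being counted as ordered pairs.

A fragment already carries information, with $s_0a\ln(2/a)-o(1)\le I_0\le s_0a\ln(2e/s_0a)$. The net gain from completing it is therefore
$$\alpha(I_t-I_0)\to\gamma(1-s_0)\qquad(a\to0,\ \text{then }\delta\to0). \tag{6}$$

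For comparison, consider Hebb's rule in the extremely diluted limit, with any thresholds. Let $Q$ be the Gaussian tail function and $\Delta_t=\sqrt{\alpha q_t}$. The evolution equations of Bollé et al. (2000) give
$$m_{t+1}=Q\Big(\frac{\theta_t-m_t}{\Delta_t}\Big)-Q\Big(\frac{\theta_t+m_t}{\Delta_t}\Big),\qquad s_{t+1}\ge m_{t+1}+\frac{2(1-a)}aQ\Big(\frac{\theta_t}{\Delta_t}\Big).$$
Suppose $m_t^2/s_t\le2\gamma\lambda$ with $\lambda<1$, so that $m_t/\Delta_t\le\sqrt{2\lambda L}$. If $\theta_t/\Delta_t\ge\sqrt{(1+\lambda)L}$, then $m_{t+1}\to0$ as $a\to0$. Otherwise $s_{t+1}\to\infty$. In both cases $m_{t+1}^2/s_{t+1}\to0$ uniformly, and by induction this ratio stays small.

Hebbian recall thus requires $m_0^2/s_0\ge2\gamma$. The admissible loading vanishes with the cue, and the gain (6) is at most $\gamma(1-2\gamma)\le1/8$.

## 4. Self-control dynamics

### 4.1 General equations

The mean signal received by a pattern neuron of rank $u$ is
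$$S_u(\sigma)=\frac1k\sum_jK(u,u_j^1)\,\xi_j^1\sigma_j .$$
We show that these signals determine the dynamics simultaneously for all relevant states. Correlations between the state and the couplings then play no role, however long the network runs. Uniform estimates of this kind go back to Newman (1988) and Komlós and Paturi (1988).

**Lemma 1.** *Fix $K$, $b$, $\gamma$, $\beta>1$, $B\ge2$, $s_*>0$ and $\eta>0$. Let $\delta>0$ be sufficiently small, and then $a$ sufficiently small. Let $R\supseteq\operatorname{supp}\xi^1$ have at most $Bk$ elements with high probability, and let $(R,\xi^1,u^1)$ be independent of the connections and of the other patterns and their ranks.*

*With high probability the following holds for every $\sigma\in\{0,\pm b,\pm1\}^N$ that has $s(\sigma)\ge s_*$ and at most $\delta k$ active neurons outside $R$. All but $\delta k$ neurons satisfy*
$$|h_i(\sigma)-\xi_i^1S_{u_i^1}(\sigma)|\le\eta\ \text{ if }\xi_i^1\ne0,\qquad |h_i(\sigma)|\le\kappa\sqrt{s(\sigma)}\ \text{ if }\xi_i^1=0. \tag{7}$$

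*Proof.* Condition on $(R,\xi^1,u^1)$ and put $\bar K=\max(1,\max K)$. Choose $0<\epsilon\le1$ with $(1+\epsilon)^5<\beta$. Decrease $\eta$ so that $\kappa\sqrt s-\eta\ge\kappa\sqrt{s/(1+\epsilon)}$ for $s\ge s_*$. The field is the contribution of the first pattern plus the cross-talk $z_i(\sigma)$, where
$$z_i(y)=\sum_{\nu\ge2}\xi_i^\nu\,Y_i^\nu(u_i^\nu),\qquad Y_i^\nu(u)=\frac1D\sum_{j\in\partial i}K(u,u_j^\nu)\,\xi_j^\nu y_j .$$

*Step 1: dilution.* Fix a bounded array $(c_j)$ and $\zeta=\min(\epsilon s_*,\delta,\eta/3)$. The events
$$\Big|\frac1D\sum_{j\in\partial i}c_j-\frac1k\sum_jc_j\Big|>\zeta \tag{8}$$
are independent for different $i$. By Bernstein's inequality each has probability at most $2e^{-cC}$, for some $c>0$. For any $\zeta'>0$, more than $\zeta'N$ of them occur with probability at most $2^N(2e^{-cC})^{\zeta'N}$.

This permits a union bound over $e^{O(N)}$ arrays. We use the arrays $y_j^2$, $\mathbf 1\{y_j\ne0\}$ and $K(u,u_j^1)\xi_j^1y_j$, for all ranks $u$ and all $5^N$ states $y$. With high probability, (8) then occurs for only $o(N)$ neurons, uniformly over these arrays.

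*Step 2: regular neurons.* Call $i$ regular if it has the following two properties.

- (R1) For all real $y$,
$$a\sum_{\nu\ge2}\sum_u\pi_uY_i^\nu(u)^2\le(1+\epsilon)\frac\gamma L\cdot\frac1D\sum_{j\in\partial i}y_j^2 .$$
- (R2) Any two distinct patterns $\nu,\nu'\ge2$ share at most $2aD$ active sites in $\partial i$, and each has at most $2BaD$ active sites in $\partial i\cap R$.

For (R1), apply (5) to the matrix $(K(u,u_j^\nu)\xi_j^\nu)_{\nu,j}$ for each $u$. It has fewer than $p$ rows and, with high probability, at most $2C$ columns. Then use $\|K\|\le1$, $a^2p/D\le\gamma/L$, and $(1+\sqrt{2/\alpha})^2<1+\epsilon$ for small $a$. Property (R2) follows from Chernoff's bound and a union bound over $O(C^2)$ events. So each neuron is regular with high probability. By Markov's inequality all but $o(N)$ neurons are regular.

*Step 3: tails of the cross-talk.* Fix a state $y$. Condition on the connections and on all $(\xi_j^\nu,u_j^\nu)$ with $y_j\ne0$. The variables $z_i(y)$ with $y_i=0$ are then independent. Each is a sum of independent symmetric terms, and its variance is the left side of (R1).

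Call $i$ *good for $y$* if (R1) holds for this $y$, (R2) holds with $\partial i$ replaced by $\partial i\cap\operatorname{supp}y$, and (8) does not occur for the arrays of $y$. Goodness is determined by the conditioning. By Steps 1 and 2, with high probability only $o(N)$ neurons are not good, uniformly in $y$. Let $i$ be good with $y_i=0$.

Suppose first that $\operatorname{supp}y\subseteq R$, and put $\hat s=\max(s(y),s_*)$. The terms are bounded by $2B\bar Ka$, and the variance is at most $(1+\epsilon)^2\gamma\hat s/L$. Since $aL\to0$ as $a\to0$, Bernstein's inequality gives, for small $a$,
$$\Pr\big(|z_i(y)|>\kappa\sqrt{\hat s}-\eta\big)\le2a^{\beta/(1+\epsilon)^4}\le2a^{1+\epsilon}, \tag{9}$$
$$\Pr\big(|z_i(y)|>\eta/6\big)\le2a^{c'}, \tag{10}$$
where $c'>0$ does not depend on $a$.

Suppose next that $|\operatorname{supp}y|\le\delta k$. Then $|\partial i\cap\operatorname{supp}y|\le2\delta D$, and the variance is at most $4\gamma\delta/L$. Call a pattern heavy if it has more than $D/L^2$ active sites in $\partial i\cap\operatorname{supp}y$. If there were $\lceil L^2\rceil$ heavy patterns, inclusion–exclusion and (R2) would give $2\delta\ge1-\lceil L^2\rceil^2a$, which is false. So there are at most $L^2$.

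A heavy pattern contributes at most $2\delta\bar K$ in absolute value, and only if it is active at $i$. Any other pattern contributes at most $\bar K/L^2$. Allowing $\eta/12$ for each group, we obtain
$$\Pr\big(|z_i(y)|>\eta/6\big)\le(L^2a)^{\eta/(24\delta\bar K)}+2\exp\Big(-\frac{(\eta/12)^2}{8\gamma\delta/L+\bar K\eta/L^2}\Big)\le a^{20} \tag{11}$$
if first $\delta$ and then $a$ are small.

*Step 4: all states at once.* Put $r=\lceil\delta k/16\rceil$. Consider the probability that some admissible $y$ has $r$ good neurons outside its support at which the event in (9), (10) or (11) occurs. For (10) only neurons in $R$ are counted. The three probabilities are at most
$$5^{Bk}\Big(\frac{16e}{\delta a}\,2a^{1+\epsilon}\Big)^r,\qquad 10^{Bk}(2a^{c'})^r,\qquad\Big(\frac{4e}{\delta a}\Big)^{16r}\Big(\frac{16e}{\delta a}\,a^{20}\Big)^r .$$
For small $a$ they all decay exponentially in $k$.

To include neurons inside the support, suppose that $|z_i(y)|>\eta/3$ on some set of neurons. Take a uniformly random $W\subseteq\{1,\dots,N\}$ and write $z_i(y)=z_i(y\mathbf 1_W)+z_i(y\mathbf 1_{W^c})$. The two terms have the same law. Since $C_{ii}=0$, they do not depend on whether $i\in W$. Hence for some $W$ at least a quarter of these neurons lie outside $W$ and have $|z_i(y\mathbf 1_W)|>\eta/6$. The bounds just obtained apply to $y\mathbf 1_W$.

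Finally, write $\sigma=y+y'$ with $y=\sigma\mathbf 1_R$, and note that $\hat s\le s(\sigma)$. Apart from $r+4r+4r+o(N)\le\delta k$ neurons we have:

- $|z_i(y)|\le\kappa\sqrt{s(\sigma)}-\eta$ outside $R$;
- $|z_i(y)|\le\eta/3$ inside $R$;
- $|z_i(y')|\le\eta/3$;
- the first pattern contributes $\xi_i^1S_{u_i^1}(\sigma)$ up to an error $\eta/3$.

As $\eta\le\kappa\sqrt{s_*}$, this proves (7). ∎

### 4.2 Ternary neurons

When a fraction $x$ of the pattern is active, the threshold (2) equals $\kappa\sqrt x$. The Hebbian signal equals $x$ and falls below it for small $x$. We choose the kernel so that, once the lowest ranks are active, they and the next rank receive a signal proportional to $\sqrt x$.

**Theorem 1.** *Let $\beta>1$, $0<\beta\gamma<2/5$ and $0<\rho<1$. There is a kernel for which the ternary network (1)–(3) recalls from $\rho$-cues.*

*Proof.* Since $\kappa^2<4/5$, we can choose $\omega>1$, $g$ and $\bar g$ with
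$$\kappa\sqrt\omega<g<\bar g<\sqrt{4/5}.$$
Take ranks $0,\dots,n$, with $x_u=\omega^{u-n}$, $x_{-1}=0$ and $\pi_u=x_u-x_{u-1}$. Choose $\bar g\ge g_0>\dots>g_n\ge g$ and $G=2\rho^{-3/2}$, and set
$$K(u,v)=g_u\phi(u,v)+G\,\mathbf 1\{u=0\},\qquad \phi(u,v)=\begin{cases}x_u^{-1/2},&v\le u,\\ (\sqrt{x_v}+\sqrt{x_{v-1}})^{-1},&v>u.\end{cases} \tag{12}$$
The entries with $v\le u$ recruit rank $u$, and those with $v>u$ keep it active while the threshold rises. The term $G$ makes rank $0$ respond to the cue.

We first check the normalization. We have
$$\sum_v\pi_v\phi(u,v)^2=1+(n-u)\tanh\big(\tfrac14\ln\omega\big)\le1+\tfrac14\ln(1/x_u).$$
It follows that
$$\|\phi\|^2\le1+\tfrac14\int_0^1\ln(1/x)\,dx=\tfrac54 . \tag{13}$$
Thus $\|K\|\le\bar g\sqrt{5/4}+G\omega^{-n/2}\le1$ for large $n$, which we now fix.

Let $\Psi_u(x)$ be the integral over $[0,x]$ of the step function that equals $K(u,v)$ on $(x_{v-1},x_v]$. If $\psi$ is the linear interpolation of $\sqrt x$ at the points $x_{-1},\dots,x_n$, then
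$$\Psi_u(x)=g_u\min\{x/\sqrt{x_u},\,\psi(x)\}+Gx\,\mathbf 1\{u=0\}.$$
The minimum is nonincreasing in $u$ and is at least $x$. Consequently
$$\Psi_u(x)-\Psi_{u+1}(x)\ge(g_u-g_{u+1})\,x_0\qquad(x_0\le x\le1), \tag{14}$$
$$\Psi_u(x)\ge g\sqrt{x/\omega}>\kappa\sqrt x\qquad(x_\ell\le x\le x_{\ell+1},\ u\le\ell+1,\ 0\le\ell<n). \tag{15}$$

Say that $\sigma$ is *at stage* $\ell\in\{0,\dots,n\}$ if, apart from at most $\delta k$ neurons, it equals $\xi_i^1$ on the ranks up to $\ell$, equals $\xi_i^1$ or $0$ on rank $\ell+1$, and vanishes elsewhere. With high probability the pattern has $(\pi_v+o(1))k$ active sites of each rank $v$. A state at stage $\ell$ therefore satisfies
$$s(\sigma)=x+O(\delta),\qquad S_u(\sigma)=\Psi_u(x)+O(\delta) \tag{16}$$
for some $x\in[x_\ell,x_{\ell+1}]$, with $x=1$ if $\ell=n$.

Apply Lemma 1 with $R=\operatorname{supp}\xi^1\cup\operatorname{supp}\sigma_0$, $B=2+1/\rho$ and $s_*=\min(\rho,x_0/2)$. It covers the cue and every state at every stage. For non-exceptional pattern neurons, comparing $\xi_i^1h_i$ with the threshold amounts to comparing $\Psi_u(x)$ with $\kappa\sqrt x$, up to an error $\eta'=\eta+O(\delta)$. Take $\eta$ and $\delta$ small compared with $\kappa\sqrt{s_*}$ and with $\rho$ times the gaps in (14) and (15).

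Let $\ell'$ be the largest rank with $\Psi_{\ell'}(x)>\kappa\sqrt x+\eta'$. By (15), $\ell'\ge\min(\ell+1,n)$. All ranks up to $\ell'$ are switched on, and by (14) all ranks beyond $\ell'+1$ are switched off. No wrong sign appears, because $\Psi_u\ge0$. Neurons outside the pattern are silent by (7). Each of these statements holds outside the same set of at most $\delta k$ exceptions, so the next state is at stage $\ell'$.

It remains to start the cascade. The cue is independent of the ranks, so $S_u(\sigma_0)=m_0\Psi_u(1)+o(1)$ by the law of large numbers. These signals are again positive and decrease with fixed gaps. Moreover $m_0\Psi_0(1)\ge G\rho=2\rho^{-1/2}$, while $\theta_0\le\rho^{-1/2}$. The same argument puts $\sigma_1$ at some stage. Hence $\sigma_t$ is at stage $n$ for every $t\ge n+1$, which is (4). ∎

### 4.3 Five-state neurons

The excess $1/4$ in (13) is the cost of keeping early ranks active under a rising threshold. With two amplitudes, most of the pattern can be recalled at low amplitude, which hardly raises the threshold.

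**Theorem 2.** *Let $\beta>1$, $0<\beta\gamma<1/2$ and $0<\rho<1$. There are a kernel and an amplitude $b$ for which the five-state network (1)–(3) recalls from $\rho$-cues.*

*Proof.* Now $\kappa<1$. Choose $\omega>1$ and $\kappa\sqrt\omega<g<\bar g<\min(1,2\kappa)$, and then $f>0$ with $16f+g^2\le1$. Let $K'$ be the kernel (12) with $G=2\rho^{-3/2}f^{-1/2}$, and with $n$ so large that $\|K'\|\le2$. Let $\Psi_u$ refer to $K'$.

Give the ranks $0,\dots,n$ probabilities $f\pi_u$, and add a rank $*$ of probability $1-f$. For $u,v\in\{0,\dots,n\}$ put
$$K(u,v)=\frac{2K'(u,v)}{\sqrt f},\qquad K(*,v)=\frac g{\sqrt f},\qquad K(u,*)=K(*,*)=0 .$$
Then $\|K\|^2\le16f+g^2\le1$.

A state is now said to be at stage $\ell$ if it is so in the former sense after all values $\pm b$ on $\operatorname{supp}\xi^1$ are replaced by zero. Up to errors $O(\delta+b)$, (16) becomes
$$s=fx,\qquad S_u=2\sqrt f\,\Psi_u(x),\qquad S_*=g\sqrt f\,x .$$
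The upper threshold is $2\kappa\sqrt{fx}$. Whether a rank $u\le n$ reaches amplitude one is therefore decided by the same comparison of $\Psi_u(x)$ with $\kappa\sqrt x$. Rank $*$ stays below the upper threshold, since $g<2\kappa$.

For the cue, up to $o(1)$, $S_u=2\sqrt f\,m_0\Psi_u(1)$ and $S_*=g\sqrt f\,m_0$. Thus $S_0\ge4\rho^{-1/2}>2\theta_0$. Also $S_*<2\theta_0$ with a fixed gap, because $m_0\le\sqrt{s_0}+o(1)$.

Take $s_*=\min(\rho,fx_0/2)$, and choose $b$ and $\eta$ small compared with all these gaps. The induction of Theorem 1 shows that $\sigma_t$ is at stage $n$ for all $t\ge n+1$. At that stage $S_*$ is close to $g\sqrt f$, which exceeds the lower threshold $\kappa\sqrt f$. The non-exceptional neurons of rank $*$ then take the values $b\xi_i^1$, and (4) holds with $T=n+2$. ∎

By (6), the net information gain can be brought arbitrarily close to $2/5$ nat per synapse with ternary neurons, and to $1/2$ nat with five-state neurons.

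## 5. Bounds for arbitrary couplings

Following Gardner (1988), we prescribe what the network should do and ask whether any couplings can do it. Here whole recall paths are prescribed, and not only their end points.

A *plan* consists of a finite set of labels $u$ with weights $\pi_u>0$, and of nonzero functions $X_0,\dots,X_T$ from the labels to $[-1,1]$. The support of $X_T$ has weight one, and $X_{T+1}=X_T$. Independently, each pair $(i,\mu)$ receives a fair sign $\varepsilon_i^\mu$ and, with probability $a\pi_u$, the label $u_i^\mu=u$. The planned states are
$$\sigma_{i,t}^\mu=\varepsilon_i^\mu X_t(u_i^\mu),$$
and are zero for unlabelled pairs. Thus $\operatorname{sign}\sigma_T^\mu$ has the law of $\xi^\mu$. The total weight may exceed one, so neurons outside the pattern may be used along the way. We write $\|X\|^2=\sum_u\pi_uX(u)^2$ and $s_t=\|X_t\|^2$. The plan is *ternary* if all its values lie in $\{0,\pm1\}$.

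Real couplings $J_{ij}$, $j\in\partial i$, and thresholds $\theta_{i,t}>0$ *realize the plan with error $\delta$* if
$$F_{\theta_{i,t}}\big(h_i(\sigma_t^\mu)\big)=\operatorname{sign}\sigma_{i,t+1}^\mu$$
for all but $\delta pk$ triples $(i,\mu,t)$ with $0\le t\le T$. Here $F$ is the ternary transfer function, so only the signs are tested. The couplings and thresholds may be chosen with full knowledge of all planned states.

**Theorem 3.** *Fix a plan and $\gamma$. In each of the following cases there is $\delta>0$ such that, for all sufficiently small $a$, with high probability no couplings and thresholds realize the plan with error $\delta$:*

1. *$\gamma>1/2$;*
2. *the plan is ternary, $s_0\le1$, and $\gamma>2/(5-s_0)$;*
3. *the plan is ternary, $s_0\le1$, the thresholds do not depend on $t$, and $\gamma>1/[2+2\ln(1/s_0)]$.*

The constants $1/2$ and $2/5$ are sharp within this setting as $s_0\to0$. Indeed, take a network of Section 4 and a random fragment, and add membership of the fragment to the label. Iterating the dynamics with the limiting signals $S_u$ in place of the fields defines a plan. A slight change of $\beta$ excludes ties between signals and thresholds. Lemma 1, applied with a slightly smaller $\beta$, holds for all but $o(p)$ patterns, so the plan is realized with any prescribed error for small $a$.

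The proof of Theorem 3 uses a dual certificate. Related arguments give sharp thresholds for one-step linear heteroassociative memories (Barnfield et al., 2026; Lee et al., 2026). Put $\vartheta_t=\sqrt{s_t}$ if the thresholds may depend on time, and $\vartheta_t=\sqrt{s_T}$ if they may not.

**Lemma 2.** *Let $\lambda_t(u)\ge0$ vanish whenever $X_{t+1}(u)=0$, and define*
$$Z_u=\sum_t\lambda_t(u)\operatorname{sign}\big(X_{t+1}(u)\big)X_t,\qquad\Lambda_u=\sum_t\lambda_t(u)\vartheta_t,\qquad\Lambda=\sum_u\pi_u\Lambda_u .$$
*If $\|Z_u\|^2\le\Lambda_u$ for all $u$ and $2\gamma\Lambda>1$, then the conclusion of Theorem 3 holds.*

*Proof.* In a realization at least half the neurons make at most $2\delta ap$ errors. By Markov's inequality it suffices to show that, for a fixed $i$, with high probability no row $w=(J_{ij})_{j\in\partial i}$ and no thresholds achieve this.

Condition on $\partial i$, whose size is $d=(1+o(1))C$. Let $\mathbf x_t^\mu$ be the restriction of $\sigma_t^\mu$ to $\partial i$. These vectors are independent of the labels and signs at $i$. Suppose that a suitable $w$ exists. Rescale it and the thresholds so that $\theta_{i,t}\ge\vartheta_t$ for all $t$, and $\theta\equiv\theta_{i,\tau}=\sqrt{s_\tau}$ for some $\tau$. Below, $A$ denotes constants depending only on the plan, $\gamma$ and the $\lambda_t(u)$. The high-probability events used are uniform in $w$ and $\tau$.

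*Step 1: the neuron rarely fires.* We use the relative deviation inequality of Vapnik (see Anthony and Shawe-Taylor, 1993). For $p$ independent samples of a law $P$ on $\mathbb R^d$, $p>d$, with empirical law $\hat P$, all half-spaces $H$ satisfy $P(H)\le\hat P(H)+\chi\sqrt{P(H)}$, except with probability
$$4\Big(\frac{2ep}{d+1}\Big)^{d+1}e^{-p\chi^2/4}.$$
This probability tends to zero for $\chi^2=AaL^2$.

A pattern with $w\cdot\mathbf x_\tau^\mu>\theta$ is either labelled at $i$ or produces an error, so there are at most $Aap$ of them. A fresh copy $\mathbf x$ of $\mathbf x_\tau^\mu$ therefore satisfies
$$\Pr(|w\cdot\mathbf x|>\theta)\le AaL^2 . \tag{17}$$
The coordinates of $\mathbf x$ are independent and symmetric. Hence (17) remains true, with $A$ doubled, when any coordinates of $w$ are set to zero.

*Step 2: the row is short.* Let $M$ be $\theta$ divided by the smallest nonzero value of $|X_\tau|$. Split $w=w_1+w_2+w_3$ according as the coordinates have absolute value in $(M,\infty)$, $(C^{-1/10},M]$ or $[0,C^{-1/10}]$.

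The vector $w_1$ has fewer than $\lceil a^{-1/2}\rceil$ nonzero coordinates. Otherwise keep exactly that many. With probability of order $\sqrt a$ precisely one of them is active, contradicting (17).

The variable $w_2\cdot\mathbf x$ has variance $V=a\theta^2\|w_2\|^2$ and fourth moment at most $3V^2+M^2V$. If $V\ge4\theta^2$, the Paley–Zygmund inequality contradicts (17). So $\|w_2\|^2\le4/a$, and $w_2$ has at most $4C^{1/5}/a$ nonzero coordinates.

Finally, for any fixed $\epsilon>0$ and small $a$,
$$\|w_3\|^2\le\frac{1+\epsilon}{2aL}. \tag{18}$$
Otherwise the Berry–Esseen theorem gives $\Pr(|w_3\cdot\mathbf x|>\theta)\ge2Q\big(\sqrt{2L/(1+\epsilon)}\big)-o(1)$, again contradicting (17).

*Step 3: the signal is insufficient.* Let $\mathcal P$ be the set of patterns labelled at $i$. It contains $(\pi_u+o(1))ap$ patterns with label $u$. For such a pattern put
$$z^\mu=\sum_t\lambda_t(u)\operatorname{sign}(\sigma_{i,t+1}^\mu)\,\mathbf x_t^\mu .$$
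If neuron $i$ makes no error on $\mu$, then $w\cdot z^\mu\ge\Lambda_u$.

Let $\mathcal E\subseteq\mathcal P$ consist of the patterns that produce an error or are labelled somewhere on $\operatorname{supp}w_1$. By Chernoff's bound, each $j\in\partial i$ is labelled in at most $Aa^2p$ patterns of $\mathcal P$. So $|\mathcal E|\le3\delta ap$ for small $a$, and
$$(w_2+w_3)\cdot\sum_{\mu\in\mathcal P\setminus\mathcal E}z^\mu\ge(\Lambda-A\delta-o(1))\,ap . \tag{19}$$

Let $\mathbf Z$ be the matrix with rows $z^\mu$, $\mu\in\mathcal P$, and let $\bar z$ be the sum of its rows. Given the labels and signs at $i$, its entries are independent, bounded and symmetric. In a row with label $u$ their variance is $a\|Z_u\|^2\le a\Lambda_u$. Chebyshev's inequality, and (5) applied to each label separately, give
$$\|\bar z\|^2\le(1+o(1))\,a^2pC\Lambda,\qquad\|\mathbf Z\|^2\le AaC .$$
By (18) and $C=(1+o(1))\,apL/\gamma$, the contribution of $w_3$ to (19) is at most
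$$\|w_3\|\Big(\|\bar z\|+\|\mathbf Z\|\sqrt{|\mathcal E|}\Big)\le ap\sqrt{\frac{1+\epsilon}{2\gamma}}\,\big(\sqrt\Lambda+A\sqrt\delta+o(1)\big).$$

By Hoeffding's inequality, all entries of $\bar z$ and $\mathbf Z^{\mathsf T}\mathbf Z$ lie within $\sqrt C\ln C$ of their means. These means are zero, except on the diagonal of $\mathbf Z^{\mathsf T}\mathbf Z$, where they are at most $Aa^2p$. The bounds on $w_2$ then give $w_2\cdot\bar z=o(C)$ and $\|\mathbf Zw_2\|^2\le Aap$. By the Cauchy–Schwarz inequality, $w_2$ contributes at most $(A\sqrt\delta+o(1))ap$ to (19). Altogether,
$$\Lambda\le\sqrt{\frac{(1+\epsilon)\Lambda}{2\gamma}}+A\sqrt\delta+o(1).$$
Since $2\gamma\Lambda>1$, this is false for small $\epsilon$ and $\delta$. ∎

*Proof of Theorem 3.* Coefficients $\lambda_t(u)$ that are not specified are zero.

*Case 1.* Take $\lambda_T(u)=s_T^{-1/2}$ on the support of $X_T$. There $\|Z_u\|^2=\Lambda_u=1$, so $\Lambda=1$.

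*Case 2.* For a ternary plan $s_t$ is the weight of the support of $X_t$. In particular $s_T=1$ and $|\langle X_t,X_{t'}\rangle|\le\min(s_t,s_{t'})$. Let $t_1<\dots<t_r=T$ be the times at which $s_t$ is smaller than at all later times up to $T$, and put $y_l=s_{t_l}$. Then
$$y_1\le s_0,\qquad y_1<\dots<y_r=1,\qquad s_{t_l+1}\ge y_{l+1}\quad(l<r).$$

Fix $u$ and keep those $l$ for which $X_{t_l+1}(u)\ne0$. If there are any, denote their values $y_l$ by $v_1<\dots<v_n$. With $c(y,y')=(\sqrt{y'}-\sqrt y)/(\sqrt{y'}+\sqrt y)$, put
$$c_0=c_n=1,\qquad c_j=c(v_j,v_{j+1})\ \ (0<j<n),\qquad \nu_j=\tfrac12(c_{j-1}+c_j).$$
Assign the coefficient $\nu_j/\sqrt{v_j}$ to the time belonging to $v_j$.

The sums $U_j=\sum_{j'<j}\nu_{j'}\sqrt{v_{j'}/v_j}$ satisfy $U_1=0$ and $U_{j+1}=\sqrt{v_j/v_{j+1}}\,(U_j+\nu_j)$. By induction $U_j=(1-c_{j-1})/2$. In the same way $\sum_{j'>j}\nu_{j'}\sqrt{v_j/v_{j'}}=(1-c_j)/2$. Adding $\nu_j$, we find
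$$\sum_{j'}\nu_{j'}\frac{\min(v_j,v_{j'})}{\sqrt{v_jv_{j'}}}=1\qquad\text{for every }j.$$
Hence $\|Z_u\|^2\le\sum_j\nu_j=\Lambda_u=c_1+\dots+c_n$.

The function $c$ increases in its second argument and is below one. A kept index $l<r$ thus contributes at least $c(y_l,y_{l+1})$ to $\Lambda_u$, and the index $r$ contributes one. Summing over labels,
$$\Lambda\ge1+\sum_{l<r}y_{l+1}\frac{y_{l+1}-y_l}{(\sqrt{y_{l+1}}+\sqrt{y_l})^2}\ge1+\frac{1-y_1}4\ge\frac{5-s_0}4 .$$

*Case 3.* Here $\vartheta_t=1$. Let $y(u)$ be the smallest $s_t$ among the times with $X_{t+1}(u)\ne0$, and $y(u)=\infty$ if there is none. Assign the coefficient $1/y(u)$ to one minimizing time. Then $\|Z_u\|^2=\Lambda_u=1/y(u)$.

For $s_0\le y<1$ some step has $s_t\le y<s_{t+1}$, so the labels with $y(u)\le y$ have weight at least $y$. For $y\ge1$ they have weight at least one. Therefore
$$\Lambda=\int_0^\infty\pi\{u:y(u)\le y\}\,\frac{dy}{y^2}\ge1+\ln(1/s_0).$$

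In each case $2\gamma\Lambda>1$, and Lemma 2 applies. ∎

## 6. Concluding remarks

In the limit of sparse coding, high loading is compatible with recall from weak cues. Self-control lowers the threshold while few neurons are active, and rank-ordered learning concentrates the signal on the neurons to be recalled next. Along prescribed paths, the optimal information per synapse for vanishing cues is $0$ for ternary neurons with fixed thresholds, $2/5$ nat for ternary neurons with self-control, and $1/2$ nat for five-state neurons with self-control.

The results are asymptotic. The estimates depend on $a$ through $|\ln a|$, and we make no claim about performance at moderate activity. The case $\beta=1$ is not covered, nor are cues chosen with knowledge of the ranks. Theorem 3 does not treat paths that adapt to the cross-talk or pass through densely active states. Whether such paths allow ternary neurons to exceed $2/5$ is not decided here.
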